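\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\tb}{\bar\theta}

\title{Markup-Regularity and Posted Prices Under Competition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Firms post menus of lotteries to a unit-demand agent who contracts with only one of them. Her valuations are independent, with continuously differentiable positive densities on bounded intervals. A posted price is known to be a best response to all rival menus if the firm's own distribution has decreasing marginal revenue or a monotone hazard rate. We introduce a condition, markup-regularity, that holds on a class strictly larger than the union of these two. Under it, every menu is weakly dominated by a single posted price that does not depend on the rivals. Among distributions whose virtual value is non-decreasing once it is nonnegative, the condition is also necessary for posted prices to be best responses against all rival distributions and menus. This class contains both earlier classes and all Myerson-regular distributions. When posted prices are required to be best responses at every constant marginal cost, we obtain a necessary and sufficient condition with no restriction on virtual values. Myerson regularity alone does not guarantee posted prices any constant share of optimal revenue.
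\end{abstract}

\section{Introduction}

A monopolist who sells one good to a risk-neutral buyer can do no better than post a price, whatever the distribution of the buyer's valuation (Myerson, 1981; Riley and Zeckhauser, 1983). This is no longer true under competition. A rival's offer gives the buyer a private outside option, and a cheap lottery can attract buyers with poor outside options while the others go on paying the full price. Whether this is profitable depends on the distribution of valuations. We ask for which distributions it never is.

Consider the menu-posting game of Ho (2026). Each firm posts a menu of contracts, each consisting of an allocation probability and a transfer. The agent has independent valuations for the firms' goods and takes one contract from one firm. Ho's main theorem says that a firm's best responses are posted prices if its own density $f$ is \textbf{density-regular}, meaning $2f(\theta)+\theta f'(\theta)>0$. Gonczarowski, Immorlica, Li and Lucier (2024) show that a posted price is optimal under the weak form of this inequality, and also under a monotone hazard rate. Neither hypothesis implies the other, and we show that a posted price can always be optimal when both fail.

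Our main result rests on a new condition, \textbf{markup-regularity}:
\[
z\,\frac{F(z)-F(x)}{z-x}\;\ge\; f(x)\,\min\Bigl\{x,\ \max_{y\ge z}\frac{1-F(y)}{f(y)}\Bigr\}
\qquad\text{for all }x<z.
\]
Each earlier hypothesis implies it. Under markup-regularity, every menu can be replaced by one posted price that earns at least as much against every behavior of the rivals. If some rival offers positive utility with positive probability, then every best response is equivalent to a posted price.

The condition is exact among distributions whose virtual value is non-decreasing once it is nonnegative. If such a distribution violates it, there are rival distributions and rival prices against which a two-contract menu beats every posted price. For example, let $f(\theta)\propto(1+\theta)^{-3}$ on $[0,b]$. The earlier results cover $b\le2$, while posted prices are always best responses if and only if $b\le b^\star\approx6.90$. When the condition fails the loss can be large: for some Myerson-regular distributions, $K$ contracts earn almost $K$ times as much as the best price.

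We then give two characterizations that place no restriction on virtual values. Posted prices are best responses against all rivals at every constant marginal cost if and only if a stronger form of markup-regularity holds. They are best responses at zero cost against all negatively dependent rivals if and only if $2f+\theta f'\ge0$.

Two remarks delimit the results. With independent valuations and one fixed cost, we do not prove necessity for arbitrary irregular distributions. We also do not claim that the optimal price is unique. Ho's theorem includes that claim, but Proposition~\ref{prop:two} shows that for every density it fails against some rival.

\subsection{Related Literature}

The model and the question come from Ho (2026), who uses optimal control and notes that a necessary condition is hard to obtain by that method. The strongest earlier result we know is in Gonczarowski et al.\ (2024, Section 5.1). They study a buyer with a private outside option and observe that this is the best-response problem under exclusive competition. They prove that a posted price is optimal when the outside option is nonnegative and independent of the valuation, and the valuation has decreasing marginal revenue or a monotone hazard rate. Their Example 1 is a regular distribution for which lotteries gain a few percent. We give one weaker hypothesis, prove converses, and show that the gain for regular distributions is unbounded.

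Private outside options in nonlinear pricing go back to Rochet and Stole (2002). Adding an inferior contract is a form of damaging the good, as in Deneckere and McAfee (1996). Our proofs borrow three familiar devices: Myerson's integration by parts, the demand-profile accounting of revenue by increments of quantity (Wilson, 1993), and the use of widely separated price scales in lower bounds, as in Hart and Nisan (2019).

Section~\ref{sec:model} sets up the model and Section~\ref{sec:main} proves the main result. Sections~\ref{sec:cost} and~\ref{sec:cor} treat production costs and correlated types. Section~\ref{sec:end} concludes. Omitted proofs are in the appendix.

\section{Model}\label{sec:model}

There are $n\ge2$ firms and one agent. Her valuations $\theta_1,\dots,\theta_n$ are independent. Each $\theta_j$ has a distribution $F_j$ with an \textbf{admissible} density $f_j$, meaning one that is continuously differentiable and strictly positive on a bounded interval $\Theta_j=[0,\tb_j]$.

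A \textbf{contract} $(q,t)\in[0,1]\times\mathbb R_{\ge0}$ from firm $j$ gives her utility $q\theta_j-t$. A \textbf{menu} is a compact set of contracts that contains $(0,0)$. We omit $(0,0)$ when counting contracts. The \textbf{posted price} $p$ is the menu $\{(0,0),(1,p)\}$. Firms post menus $M_j$ simultaneously and maximize expected revenue. The agent takes the best contract on offer, with ties broken by a fixed rule. Write $U_j(\theta_j)=\max_{(q,t)\in M_j}(q\theta_j-t)$.

Fix a firm $i$ and drop its index. Let $S=1-F$, with $S=0$ above $\tb$. Let $(q(\theta),t(\theta))$ be the contract that type $\theta$ prefers in the menu $M$. Then $U$ is convex, $U(0)=0$, $q(\theta)$ is a subgradient of $U$ at $\theta$, and $t=\theta q-U$. In particular, $U$ is strictly increasing where it is positive, and $\theta-U(\theta)$ is nonnegative and non-decreasing.

An \textbf{environment} consists of admissible densities and menus for the rivals. It matters to the firm only through the outside option $C=\max_{j\ne i}U_j(\theta_j)$, which is independent of $\theta$. Since $C$ is continuous in the rivals' types and vanishes at the origin, its support is an interval $[0,\bar c]$. The environment is \textbf{competitive} if $\bar c>0$. Otherwise the firm is a monopolist.

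Against a fixed outside option $c\ge0$, the menu $M$ and the posted price $p$ earn
\[
V_M(c)=\int_{\{U>c\}}t(\theta)f(\theta)\,d\theta,
\qquad
\pi(p,c)=p\,S(p+c).
\]
Expected revenue is $\E V_M(C)$. Ties do not matter, because $\{U=c\}$ has at most one point for $c>0$ and $q=t=0$ almost everywhere on $\{U=0\}$. The function $V_M$ is bounded and continuous, and $\pi$ is Lipschitz on $\Theta\times\mathbb R_{\ge0}$. The next lemma lets us build counterexamples from discrete outside options.

\begin{lemma}\label{lem:smooth}
Let $C_0\ge0$ take finitely many values, let $\gamma>0$, and suppose that $\E V_M(C_0)>\gamma\max_p\E\pi(p,C_0)$. Then the same inequality holds for the outside option of some competitive environment in which all rivals post prices.
\end{lemma}

\begin{proof}
Let one rival post the price $1$, and give it a sequence of admissible densities on $[0,2+\max C_0]$ that converges weakly to the law of $1+C_0$. Let every other rival $j$ post $\tb_j$. Then $C$ converges to $C_0$ in law. Hence $\E V_M(C)\to\E V_M(C_0)$, and $\E\pi(p,C)\to\E\pi(p,C_0)$ uniformly in $p\in\Theta$.
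\end{proof}

\section{Main Result}\label{sec:main}

We first state the characterization and compare it with the earlier conditions. We then prove it and draw the consequences for equilibrium.

\subsection{Characterization of the Best Response}

Define
\[
m(\theta)=\frac{S(\theta)}{f(\theta)},\qquad
v(\theta)=\theta-m(\theta),\qquad
\bar m(z)=\max_{y\in[z,\tb]}m(y).
\]
Here $v$ is the virtual value. A monopolist with constant marginal cost whose optimal price is $y$ has markup $m(y)$, so $\bar m(z)$ bounds the markup at optimal prices above $z$. The function $\bar m$ is continuous and non-increasing, and $\bar m(\tb)=0$. For $0\le x<z\le\tb$, let
\[
\Gamma(p,x,z)=z\,[F(z)-F(x)]-p\,(z-x)f(x).
\]
This is strictly decreasing in $p$.

\begin{definition}
A density $f$ is \textbf{markup-regular} if
\[
\Gamma\bigl(\min\{x,\bar m(z)\},\,x,\,z\bigr)\ge0\qquad\text{for all }0\le x<z\le\tb.
\]
It is \textbf{upper-regular} if $v(\theta)\ge0$ and $\theta'>\theta$ imply $v(\theta')\ge v(\theta)$.
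\end{definition}

Upper-regularity is weaker than Myerson regularity, which asks that $v$ be non-decreasing everywhere.

\begin{theorem}\label{thm:main}
Let $f$ be admissible, and consider the following statements.
\begin{enumerate}
\item[(a)] The density $f$ is markup-regular.
\item[(b)] For every menu $M$ there is a price $p\in\Theta$ such that $V_M(c)\le\pi(p,c)$ for all $c\ge0$.
\item[(c)] In every competitive environment a best response exists, and every best response induces almost surely the same outcome as some posted price.
\item[(d)] In every competitive environment in which the rivals post prices, no two-contract menu earns more than the best posted price.
\end{enumerate}
Then (a) implies (b) and (c), and each of (b) and (c) implies (d). If $f$ is upper-regular, all four statements are equivalent.
\end{theorem}

The price in (b) is explicit. It is the common value $p=z-U(z)=\bar m(z)$ at a point $z$ where these two curves meet. A firm can therefore simplify its menu without loss while knowing nothing about its rivals. The same price works if the rivals randomize, or if their valuations are correlated with one another, as long as $C$ is independent of $\theta$.

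We say that $f$ has \textbf{decreasing marginal revenue} (DMR) if $2f+\theta f'\ge0$, and a \textbf{monotone hazard rate} (MHR) if $m$ is non-increasing.

\begin{proposition}\label{prop:old}
An admissible density with DMR or MHR is markup-regular and upper-regular.
\end{proposition}

The next two examples show that markup-regularity reaches beyond both classes.

\begin{example}\label{ex:lomax}
Let $f(\theta)\propto(1+\theta)^{-3}$ on $[0,b]$. Then
\[
m(\theta)=\frac{1+\theta}{2}\Bigl(1-\frac{(1+\theta)^2}{(1+b)^2}\Bigr).
\]
The density is Myerson-regular for every $b$. It has DMR only for $b\le2$ and MHR only for $b\le\sqrt3-1$. Markup-regularity says that $A(x,z)\ge\min\{x,\bar m(z)\}$, where
\[
A(x,z)=\frac{z[F(z)-F(x)]}{(z-x)f(x)}
=\frac{z(1+x)(2+x+z)}{2(1+z)^2}
=x+\frac{(z-x)(2+z-xz)}{2(1+z)^2}.
\]
For $x<z$, we have $A<x$ exactly when $x>1+2/z$, which requires $z>2$. Moreover, $A$ increases in $x$ and equals $1+2/z$ at $x=1+2/z$. So the condition fails exactly when $\bar m(z)>1+2/z$ for some $z\in(2,b]$. Since $1+2/z$ is decreasing, this happens exactly when $m(y)>1+2/y$ for some $y\in(2,b]$. Solving for $b$, we find that (a)--(d) hold if and only if $b\le b^\star$, where
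\[
(1+b^\star)^2=\min_{y>(1+\sqrt{17})/2}\ \frac{y(1+y)^3}{y^2-y-4},
\qquad b^\star\approx6.90 .
\]
\end{example}

\begin{example}\label{ex:peaks}
Let $f$ be admissible on $[0,1]$ and constant on $[0,2/3]$, with $\max f\le\sqrt2\min f$. Define the ratio $A$ as in Example~\ref{ex:lomax}. For $z\le2/3$ we have $A(x,z)=z>x$. For $z>2/3$ we have $A(x,z)\ge z/\sqrt2\ge\sqrt2(1-z)\ge\bar m(z)$. So $f$ is markup-regular. It may have any number of peaks, with arbitrarily steep sides, and so need not be Myerson-regular.
\end{example}

Myerson regularity cannot take the place of markup-regularity, even approximately.

\begin{proposition}\label{prop:gap}
Let $K\ge2$ be an integer and $\varepsilon\in(0,1)$. There are an admissible density with $v'\ge1/2$ and an environment with posted-price rivals in which a $K$-contract menu earns more than $K-\varepsilon$ times as much as the best posted price. In no environment does a $K$-contract menu earn more than $K$ times as much.
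\end{proposition}

\subsection{Proof of Theorem~\ref{thm:main} and the Role of Markup-Regularity}

To interpret $\Gamma$, start from the posted price $p$ and an outside option that makes type $x$ marginal. Add the contract $(1-\delta,\,p-\delta z)$, which types below $z$ prefer to $(1,p)$. The firm loses $\delta z$ on each type in $[x,z]$. To first order it also gains a mass $\delta(z-x)f(x)$ of new customers, each paying $p$. The net loss is $\delta\,\Gamma(p,x,z)$.

Markup-regularity requires this loss to be nonnegative for the prices that matter. We need only $p\le x$, because outside options are nonnegative. We also need only $p\le\bar m(z)$, because the part of a menu that lies beyond this bound can be handled by integration by parts. Sufficiency rests on an identity that writes the effect of the rest of the menu as an integral of such losses.

\begin{lemma}\label{lem:identity}
Let $M$ be a menu and let $0<x<z\le\tb$ satisfy $c:=U(x)>0$. Put $p=z-U(z)$, and let $s_0\in(0,1]$ be the right derivative of $U$ at $x$. For $s\in[s_0,1]$ define
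\[
T(s)=\max_{\theta\in[x,z]}\{s\theta-U(\theta)\},\qquad \xi(s)=\frac{T(s)+c}{s},
\]
and let $\tau(s)=T'(s)$ where the derivative exists. Then
\begin{equation}\label{eq:identity}
p\,[F(z)-F(p+c)]-\int_x^z tf\,d\theta
=\int_{s_0}^1\Gamma\Bigl(\frac{T(s)}{s},\xi(s),\tau(s)\Bigr)ds .
\end{equation}
For almost every $s\in(s_0,1)$,
\begin{equation}\label{eq:bounds}
x\le\xi(s)<\tau(s)\le z
\qquad\text{and}\qquad
T(s)/s<\min\{\xi(s),p\}.
\end{equation}
\end{lemma}

\begin{proof}
Convexity gives $s_0\ge c/x>0$. The function $T$ is convex and Lipschitz, and every maximizer in its definition is a subgradient of $T$. So $\tau(s)$ is the unique maximizer at every $s\in(s_0,1)$ where $T$ is differentiable. We have $T(s_0)=s_0x-c$ and $T(1)=p$, so $\xi(s_0)=x$ and $\xi(1)=p+c$. Also $sx-c\le T(s)\le sz-c$, so $\xi$ takes values in $[x,z]$.

For $s>s_0$ the point $x$ is not a maximizer, so $U(\tau)>c$. Hence $\xi=\tau-(U(\tau)-c)/s<\tau$. Since $c>0$, we have $T/s<\xi$. For $s<1$,
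\[
T/s=\tau-U(\tau)/s<\tau-U(\tau)\le p .
\]
This proves \eqref{eq:bounds}.

Let $\theta\in(x,z)$. Then $q(\theta)\in[s_0,1]$, and $\theta$ is a maximizer at $s=q(\theta)$. Therefore
\[
t(\theta)=T(q(\theta))=T(s_0)+\int_{s_0}^{q(\theta)}\tau(s)\,ds .
\]
By monotonicity of subgradients, $q(\theta)>s$ if $\theta>\tau(s)$, and $q(\theta)<s$ if $\theta<\tau(s)$. Fubini's theorem gives
\begin{equation}\label{eq:profile}
\int_x^z tf\,d\theta=T(s_0)[F(z)-F(x)]+\int_{s_0}^1\tau\,[F(z)-F(\tau)]\,ds .
\end{equation}
Now let $G(s)=T(s)[F(z)-F(\xi(s))]$. This function is Lipschitz, and $\xi'=(\tau-\xi)/s$ almost everywhere. Thus
\[
G'=\tau\,[F(z)-F(\xi)]-\frac Ts(\tau-\xi)f(\xi)
=\tau\,[F(z)-F(\tau)]+\Gamma(T/s,\xi,\tau)
\]
almost everywhere. Integrating over $[s_0,1]$ and using \eqref{eq:profile} yields \eqref{eq:identity}.
\end{proof}

\begin{proof}[Proof that (a) implies (b) and (c)]
Fix a menu $M$. The continuous function $\theta-U(\theta)-\bar m(\theta)$ is negative at $0$ and nonnegative at $\tb$. Let $z$ be a zero, and put
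\[
p=z-U(z)=\bar m(z).
\]
Almost everywhere, $tf=-[(\theta-U)S]'-(1-q)vf$. For $\theta>z$ we have $m(\theta)\le p\le z$, so $v(\theta)>0$. Hence, for every $y\in[z,\tb]$,
\begin{equation}\label{eq:top}
\int_y^{\tb}tf\,d\theta\le(y-U(y))S(y),
\end{equation}
with equality only if $q=1$ almost everywhere on $[y,\tb]$.

Let $0<c<U(\tb)$ and let $x$ solve $U(x)=c$. We claim that $V_M(c)\le\pi(p,c)$, with equality only if $q=1$ almost everywhere on $[x,\tb]$.

\emph{Case 1: $x\ge z$.} Since $U$ and $\theta-U$ are non-decreasing, $z\le p+c\le x$. For $y\in[p+c,x]$, the derivative of $(y-c)S(y)$ is $f(y)[m(y)-(y-c)]$. This is nonpositive because $m(y)\le p\le y-c$. With \eqref{eq:top} we get
\[
V_M(c)\le(x-c)S(x)\le pS(p+c).
\]
The statement about equality follows from the one in \eqref{eq:top}.

\emph{Case 2: $x<z$.} Apply Lemma~\ref{lem:identity}. Since $p=\bar m(z)\le\bar m(\tau)$, \eqref{eq:bounds} gives $T/s<\min\{\xi,\bar m(\tau)\}$. By markup-regularity, the integrand in \eqref{eq:identity} is strictly positive almost everywhere. Thus
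\[
\int_x^z tf\,d\theta\le p\,[F(z)-F(p+c)].
\]
Equality requires $s_0=1$, in which case $q=1$ almost everywhere on $[x,\tb]$. Adding \eqref{eq:top} at $y=z$ proves the claim.

For $c\ge U(\tb)$ we have $V_M(c)=0$, and the inequality at $c=0$ follows by continuity. This proves (b).

Now take a competitive environment. By (b), a maximizer of the continuous function $\E\pi(\cdot,C)$ on $\Theta$ is a best response. Its revenue is positive, because $0$ is in the support of $C$. Let $M$ be any best response and let $p$ be the price constructed above. Then $U(\tb)>0$ and $V_M(C)=\pi(p,C)$ almost surely. By continuity, $V_M=\pi(p,\cdot)$ on $[0,\bar c]$. Letting $c\downarrow0$ in the claim shows that $q=1$ almost everywhere on $\{U>0\}$. Hence $U(\theta)=\max\{\theta-p^\star,0\}$ for some $p^\star$, and almost every type chooses as she would under the posted price $p^\star$. This proves (c).
\end{proof}

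Each of (b) and (c) clearly implies (d). For the converse, it is not enough to improve on some posted price, because that price may not be optimal. The next lemma adds a second outside option that makes it nearly optimal.

\begin{lemma}\label{lem:nec}
Suppose that $f$ is admissible and (d) holds. Let $y$ maximize $(\theta-k)S(\theta)$ over $\Theta$ for some $k\in[0,\tb)$. Then $\Gamma(\min\{x,m(y)\},x,z)\ge0$ for all $0<x<z\le y$.
\end{lemma}

\begin{proof}
The maximizer $y$ lies in $(k,\tb)$, so $m(y)=y-k$. Suppose the conclusion fails, and choose $0<p<\min\{x,m(y)\}$ with $\Gamma(p,x,z)<0$.

\emph{Step 1: a menu that beats $p$ at one outside option.} Let $c_0=x-p>0$. For $s<1$ close to $1$, put $t_s=p-(1-s)z>0$ and $M_s=\{(0,0),(s,t_s),(1,p)\}$. Types above $z$ choose $(1,p)$, and types below $z$ prefer $(s,t_s)$ to it. Hence
\[
V_{M_s}(c_0)=pS(z)+t_s\Bigl[F(z)-F\Bigl(z-\frac{z-x}{s}\Bigr)\Bigr].
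\]
At $s=1$ the right side equals $\pi(p,c_0)$ and has derivative $\Gamma(p,x,z)<0$. So we can fix $M=M_s$ with $V_M(c_0)>\pi(p,c_0)$.

\emph{Step 2: an outside option at which $p$ is the unique best price.} Let $y'$ maximize $e^{\theta/p}S(\theta)$ over $[y,\tb]$, so that $S(y')>0$. Put $c_1=y'-p$. Since $c_1\ge z-p=U(z)$, we have $V_M(c_1)=\pi(p,c_1)$. Also $c_1\ge y-p>k$.

Take any price $p'\ge0$ and put $\theta=p'+c_1$. If $\theta\ge y$, the choice of $y'$ gives
\[
\pi(p',c_1)\le p'e^{1-p'/p}S(y')\le pS(y')=\pi(p,c_1),
\]
and the second inequality is strict unless $p'=p$. If $\theta<y$, then
\[
\pi(p',c_1)=(\theta-k)S(\theta)-(c_1-k)S(\theta)
<(y-k)S(y)-(c_1-k)S(y)=\pi(y-c_1,c_1),
\]
and the last term is at most $\pi(p,c_1)$ by the first case. So $p$ uniquely maximizes $\pi(\cdot,c_1)$.

\emph{Step 3: mixing.} Let $C_0=c_0$ with probability $w$ and $C_0=c_1$ otherwise. The advantage of $M$ over a price $p'\in\Theta$ is
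\[
w\,[V_M(c_0)-\pi(p',c_0)]+(1-w)\,[\pi(p,c_1)-\pi(p',c_1)].
\]
The first bracket is bounded, and it is positive on an open neighborhood of $p$. The second is nonnegative, and it is bounded away from zero outside that neighborhood. For small $w>0$, therefore, $M$ strictly beats every price. By Lemma~\ref{lem:smooth}, this contradicts (d).
\end{proof}

\begin{proof}[Proof that (d) implies (a) when $f$ is upper-regular]
We have $v(0)<0<v(\tb)$. Let $r$ be the smallest zero of $v$. Then $v<0$ on $[0,r)$ and $v$ is non-decreasing on $[r,\tb]$. The derivative of $(\theta-k)S(\theta)$ is $f(\theta)(k-v(\theta))$. So every $y\in[r,\tb)$ is a maximizer for $k=v(y)\in[0,\tb)$, and Lemma~\ref{lem:nec} applies to it.

The inequality in (a) is trivial if $x=0$ or $z=\tb$. Otherwise, if $z\ge r$, apply the lemma to a point $y\in[z,\tb)$ with $m(y)=\bar m(z)$. If $z<r$, apply it to $y=r$. Since $m(r)=r>x$, this gives $\Gamma(x,x,z)\ge0$, which suffices because $\Gamma$ decreases in its first argument.
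\end{proof}

\subsection{Equilibrium Analysis}

In the price-posting game, each firm $j$ is restricted to a posted price in $\Theta_j$.

\begin{cor}
Suppose that every $f_j$ is markup-regular. Every pure or mixed equilibrium of the price-posting game is an equilibrium of the menu-posting game, and an equilibrium in possibly mixed prices exists. Every pure equilibrium of the menu-posting game induces almost surely the same outcome as a profile of posted prices.
\end{cor}

\begin{proof}
By (b), a profitable deviation to a menu yields a profitable deviation to a price. The price-posting game has compact metric strategy spaces and continuous payoffs, and every such game has a mixed equilibrium (Glicksberg, 1952). In a pure equilibrium of the menu-posting game, each firm earns positive revenue, since a posted price would. Each firm therefore faces a competitive environment, and (c) applies.
\end{proof}

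Ho (2026, Corollary 3.1) derives the existence of a pure equilibrium from uniqueness of the optimal price. No assumption on the firm's own density delivers that uniqueness.

\begin{proposition}\label{prop:two}
For every admissible $f$ there is a competitive duopoly environment in which two distinct prices are optimal among posted prices. The rival posts a price and has a non-decreasing, hence density-regular, density.
\end{proposition}

When $f$ is density-regular, both prices are best responses by Theorem~\ref{thm:main}. The uniqueness clause of Ho's Theorem 3.1 must therefore be dropped. Its conclusion that best responses are posted prices is unaffected.

\section{Production Costs}\label{sec:cost}

Suppose now that the firm has a constant marginal cost $k\in[0,\tb)$, so that a contract yields profit $t-kq$. Statements (b), (c) and (d) keep their meaning with profit in place of revenue. If we ask that they hold at every cost, upper-regularity no longer has to be assumed, because it follows.

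\begin{definition}
A density $f$ is \textbf{strongly markup-regular} if, for all $0\le x<z\le\tb$,
\begin{equation}\label{eq:strong}
F(z)-F(x)\ge f(x)\,\frac{p\,(z-x)}{p+z-x},
\qquad\text{where }p=\min\{x,\bar m(z)\}.
\end{equation}
\end{definition}

This implies markup-regularity, since $p+z-x\le z$.

\begin{theorem}\label{thm:cost}
For every admissible density $f$, the following are equivalent:
\begin{enumerate}
\item[(i)] $f$ is strongly markup-regular;
\item[(ii)] statement (b) holds at every cost $k\in[0,\tb)$;
\item[(iii)] statement (c) holds at every cost $k\in[0,\tb)$;
\item[(iv)] statement (d) holds at every cost $k\in[0,\tb)$.
\end{enumerate}
\end{theorem}

The proof shifts valuations by $k$ and applies Lemma~\ref{lem:nec} at each cost. This shows that the set of monopoly prices is always an interval. The monopoly price then cannot jump as the cost rises, which forces upper-regularity.

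The proof of Proposition~\ref{prop:old} shows that DMR and MHR each imply \eqref{eq:strong}. So does $b\le b^\star$ in Example~\ref{ex:lomax}. Indeed, conditioning on $\theta\ge k$, shifting and rescaling gives the member of that family with $(1+b)/(1+k)$ in place of $1+b$, and Step 2 of Appendix~\ref{app:cost} applies.

\section{Correlated Types}\label{sec:cor}

Return to zero cost, and let the valuations have a continuously differentiable, strictly positive joint density on $\prod_j\Theta_j$. Call it \textbf{negatively dependent for firm $i$} if the joint distribution function of the rivals' valuations conditional on $\theta_i$ is non-decreasing in $\theta_i$. Ho (2026, Proposition 5.1) shows that density-regularity yields posted-price best responses in this case. The assumption is stated there for all firms, but the proof uses it only for firm $i$. We show that the weak form of density-regularity is exactly what is needed.

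\begin{theorem}\label{thm:cor}
Let $f$ be admissible. The following are equivalent:
\begin{enumerate}
\item[(i)] $2f(\theta)+\theta f'(\theta)\ge0$ on $\Theta$;
\item[(ii)] for every joint density that is negatively dependent for firm $i$ and has $i$th marginal $f$, and for all rival menus, some posted price is a best response of firm $i$.
\end{enumerate}
\end{theorem}

Under negative dependence, the rivals can capture nearly all types below a high threshold. Any price below that threshold can then be made nearly optimal, and the cap $\bar m(z)$ drops out of the condition. What remains is $\Gamma(x,x,z)\ge0$, which is DMR.

\section{Concluding Remarks}\label{sec:end}

For upper-regular densities, one family of inequalities decides whether a competing firm ever needs lotteries. If they hold, each menu is dominated by a posted price. If one fails, adding a single lottery is profitable against suitable rivals. Theorems~\ref{thm:cost} and~\ref{thm:cor} give exact conditions for all admissible densities when the cost or the dependence is also allowed to vary.

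We leave open the exact condition at one fixed cost, with independent valuations, for densities that are not upper-regular. There, markup-regularity is sufficient, and Lemma~\ref{lem:nec} gives a necessary condition of the same form in which $y$ ranges only over monopoly prices. Our necessity results also let the rivals' distributions vary. Against fixed rival distributions, a weaker condition may suffice.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Deneckere, R. J., and McAfee, R. P. (1996). Damaged goods. \emph{Journal of Economics \& Management Strategy}, 5, 149--174.
\item Glicksberg, I. L. (1952). A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. \emph{Proceedings of the American Mathematical Society}, 3, 170--174.
\item Gonczarowski, Y. A., Immorlica, N., Li, Y., and Lucier, B. (2024). Revenue maximization for buyers with costly participation. \emph{Proceedings of SODA 2024}. arXiv:2103.03980. Numbering follows the arXiv version titled \emph{Revenue maximization for buyers with outside options}.
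\item Hart, S., and Nisan, N. (2019). Selling multiple correlated goods: Revenue maximization and menu-size complexity. \emph{Journal of Economic Theory}, 183, 991--1029.
\item Ho, Y.-T. (2026). Screening under competition. arXiv:2606.22720.
\item Myerson, R. B. (1981). Optimal auction design. \emph{Mathematics of Operations Research}, 6, 58--73.
\item Riley, J., and Zeckhauser, R. (1983). Optimal selling strategies: When to haggle, when to hold firm. \emph{Quarterly Journal of Economics}, 98, 267--289.
\item Rochet, J.-C., and Stole, L. A. (2002). Nonlinear pricing with random participation. \emph{Review of Economic Studies}, 69, 277--311.
\item Wilson, R. (1993). \emph{Nonlinear Pricing}. Oxford University Press.
\end{list}

\appendix

\section{Omitted Proofs of Section~\ref{sec:main}}

Throughout the appendix, $R_k(\theta)=(\theta-k)S(\theta)$. Then $R_0'=-vf$, $R_0''=-(2f+\theta f')$, and
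\begin{equation}\label{eq:tangent}
\Gamma(x,x,z)=R_0(x)+R_0'(x)(z-x)-R_0(z).
\end{equation}
We also use the formula $v'=2+mf'/f$.

\subsection{Proof of Proposition~\ref{prop:old}}

We prove the stronger inequality \eqref{eq:strong}. Let $d=z-x$. Since $ad/(a+d)$ increases in $a$, it suffices to show that $F(z)-F(x)\ge f(x)\,ad/(a+d)$ for some $a\ge\min\{x,\bar m(z)\}$.

Under DMR, $R_0$ is concave, and \eqref{eq:tangent} gives this inequality with $a=x$. Under MHR, take $a=m(x)\ge\bar m(z)$. Then $S(z)\le S(x)e^{-d/a}\le S(x)\,a/(a+d)$. Hence
\[
F(z)-F(x)\ge S(x)\frac{d}{a+d}=f(x)\frac{ad}{a+d}.
\]

It remains to check upper-regularity. Under MHR, $v$ is increasing. Under DMR, $vf$ is non-decreasing, so $v(\theta)\ge0$ implies $0\le m(y)\le y$ for all $y\ge\theta$. At such $y$, the number $2f+mf'$ lies between $2f$ and $2f+yf'$, so $v'(y)\ge0$. \qed

\subsection{Proof of Proposition~\ref{prop:gap}}

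A contract $(q,t)$ is bought only if $\theta-t\ge C$. It therefore brings in at most the revenue of the posted price $t$, which gives the upper bound.

For the lower bound, we first use the survival function $S_0(\theta)=\exp(2-2\sqrt{1+\theta})$ on $[0,\infty)$. Its density is decreasing and its inverse hazard rate is $\sqrt{1+\theta}$, so $v'\ge1/2$. Let $L$ be large; all limits below are as $L\to\infty$ with $K$ fixed. For $j=1,\dots,K$, put
\[
p_j=L^j,\qquad c_j=L^{2j}-1,\qquad \Pr(C_0=c_j)=\frac{\kappa}{p_jS_0(c_j)},
\]
where $\kappa$ is the normalizing constant. For $u\ge0$, let
\[
\sigma_j(u)=\frac{S_0(c_j+up_j)}{S_0(c_j)}=\exp\Bigl(-\frac{2u}{1+\sqrt{1+u/p_j}}\Bigr).
\]
Then $\sigma_j(u)\le S_0(u)$, and $\sigma_j(u)\to e^{-u}$ uniformly on compact sets. Since $uS_0(u)$ vanishes at infinity, $u\sigma_j(u)\to ue^{-u}$ uniformly on $[0,\infty)$.

A price $p$ earns $\kappa\sum_ju_j\sigma_j(u_j)$, where $u_j=p/L^j$. At most one $u_j$ lies in $(L^{-1/2},L^{1/2})$, and $uS_0(u)=o(1)$ uniformly outside this interval. So every price earns at most $\kappa(1/e+o(1))$.

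Now offer the contracts $(q_j,p_j)$, where
\[
q_j=1-\sum_{l=j+1}^K\frac{p_l-p_{l-1}}{c_l}=1-O(L^{-j-1}).
\]
For $l\ge2$, a type above $c_l$ strictly prefers contract $l$ to contract $l-1$. Every type above
\[
\frac{c_j+p_j}{q_j}=c_j+(1+O(1/L))\,p_j
\]
gets more than $c_j$ from contract $j$, and prefers it to all cheaper contracts. When $C_0=c_j$, each such type pays at least $p_j$. So the menu earns at least $\kappa K(1/e-o(1))$.

Fix $L$ so that the ratio of the two revenues exceeds $K-\varepsilon$, and condition the valuation on $[0,b]$. The resulting density is admissible. Conditioning lowers the survival function, so no price earns more than before, while the menu's revenue converges to its former value as $b\to\infty$. Conditioning also lowers $m$ and leaves $f'/f<0$ unchanged, so $v'\ge1/2$ still holds. Take $b$ large and apply Lemma~\ref{lem:smooth}. \qed

\subsection{Proof of Proposition~\ref{prop:two}}

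Let the rival post the price $1$, and let its valuation $\theta_2$ lie in $[0,1+\tb]$. Let $g_0$ be the uniform density on this interval, and let $\Pi_0(p)\le p$ be the revenue of the price $p$ against it. Fix $0<\varepsilon<\max\Pi_0$. Let $g_1$ be the density proportional to $\max\{\theta_2-1-\tb+\varepsilon,0\}^2$, with revenue function $\Pi_1$. Under $g_1$ the outside option lies in $(\tb-\varepsilon,\tb)$ almost surely. Hence $\max\Pi_1>0$, and $\Pi_1(p)=0$ for $p\ge\varepsilon$.

For $w\in(0,1)$, the density $(1-w)g_0+wg_1$ is admissible and non-decreasing, and it gives revenue $\Pi_w=(1-w)\Pi_0+w\Pi_1$. The difference $\max_{[0,\varepsilon]}\Pi_w-\max_{[\varepsilon,\tb]}\Pi_w$ is continuous in $w$, negative at $w=0$ and positive at $w=1$. It therefore vanishes at some $w\in(0,1)$. At that $w$ the price $\varepsilon$ is not optimal, because $\Pi_w(\varepsilon)\le(1-w)\varepsilon<(1-w)\max\Pi_0$. So there is an optimal price on each side of $\varepsilon$. \qed

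\section{Omitted Proof of Section~\ref{sec:cost}}\label{app:cost}

For $k\in[0,\tb)$, let $f^k(\theta)=f(\theta+k)/S(k)$ on $[0,\tb-k]$. This density is admissible. Its inverse hazard rate is $m(\theta+k)$ and its virtual value is $v(\theta+k)-k$.

\emph{Step 1: reduction to zero cost.} Call a menu loss-free if all its contracts satisfy $t\ge kq$. Deleting the other contracts from a menu leaves a loss-free menu. Types who chose a retained contract keep their utility, and the remaining types now generate nonnegative profit. So the deletion weakly raises profit at every outside option.

If anything is deleted, the gain is strict in every environment. Indeed, the original menu then has $U(k)>0$. Types just below $k$ have $q\theta>t$, hence $t<kq$, and they buy with positive probability because $0$ is in the support of $C$.

The map $(q,t)\mapsto(q,t-kq)$ is a bijection from loss-free menus to all menus. It preserves posted prices and the number of contracts. Types below $k$ get zero utility from a loss-free menu, and $q\theta-t=q(\theta-k)-(t-kq)$. So profit under $f$ equals $S(k)$ times the revenue of the image menu under $f^k$. It follows that (b) and (c) for $f^k$ imply (b) and (c) for $f$ at cost $k$. It also follows that (d) for $f$ at cost $k$ implies (d) for $f^k$.

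\emph{Step 2: $f$ is strongly markup-regular if and only if every $f^k$ is markup-regular.} With $d=z-x$ and $u=x-k$, markup-regularity of $f^k$ reads
\[
F(z)-F(x)\ge f(x)\,d\,\frac{\min\{u,\bar m(z)\}}{u+d}
\qquad\text{for all }k\le x<z\le\tb.
\]
For fixed $x<z$, the fraction is maximized over $u\in[0,x]$ at $u=\min\{x,\bar m(z)\}$. At that value the inequality is \eqref{eq:strong}.

By Steps 1 and 2 and Theorem~\ref{thm:main}, (i) implies (ii) and (iii). Each of these implies (iv). From now on assume (iv), so that (d) holds for every $f^k$.

\emph{Step 3: $f$ is upper-regular.} Let $Y(k)\subset(k,\tb)$ be the set of maximizers of $R_k$ on $\Theta$. It is nonempty and compact, and $Y$ has a closed graph. Let $y_k=\max Y(k)$. Then $y_k-k$ is a zero-cost monopoly price for $f^k$, and the inverse hazard rate of $f^k$ there is $y_k-k$. Apply Lemma~\ref{lem:nec} and \eqref{eq:tangent} to $f^k$. This gives
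\[
R_k(z)\le R_k(x)+R_k'(x)(z-x)\qquad\text{for }k<x<z\le y_k.
\]
Letting $z\downarrow x$ shows that $R_k''(x)\le0$. So $R_k$ is concave on $[k,y_k]$, and $Y(k)$ is an interval.

Let $r=\min Y(0)$. Concavity gives $R_0'>0$, that is, $v<0$, on $[0,r)$. Now fix $y\in[r,\tb)$ and consider the sets
\[
\{k\in[0,y]:\min Y(k)\le y\}
\qquad\text{and}\qquad
\{k\in[0,y]:\max Y(k)\ge y\}.
\]
They are closed and cover $[0,y]$. The first contains $0$ and the second contains $y$, so they have a common point $k$. Since $Y(k)$ is an interval, $y\in Y(k)$, and the first-order condition gives $k=v(y)$.

Thus $y\in Y(v(y))$ for every $y\in[r,\tb)$. For $r\le y<y'<\tb$, adding the two optimality inequalities gives
\[
[v(y')-v(y)]\,[S(y)-S(y')]\ge0 .
\]
So $v$ is non-decreasing on $[r,\tb]$, and $f$ is upper-regular.

\emph{Step 4.} By the formula for its virtual value, every $f^k$ is upper-regular as well. By Theorem~\ref{thm:main}, every $f^k$ is markup-regular. Step 2 now gives (i). \qed

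\section{Omitted Proof of Section~\ref{sec:cor}}

\emph{(i) implies (ii).} Fix a menu $M$ and put $p=\tb-U(\tb)$. Apply Lemma~\ref{lem:identity} with $z=\tb$. By \eqref{eq:bounds}, the integrand in \eqref{eq:identity} is at least $\Gamma(\xi,\xi,\tau)$, which is nonnegative by \eqref{eq:tangent}. Hence $V_M(c)\le\pi(p,c)$ for $0<c<U(\tb)$, and then for all $c\ge0$ as in the proof of Theorem~\ref{thm:main}. In particular,
\begin{equation}\label{eq:tail}
\int_x^{\tb}tf\,d\theta\le p\,S(p+U(x))\qquad\text{for all }x\in\Theta.
\end{equation}

Let $P(\theta,u)=\Pr(C\le u\mid\theta)$ for $u\ge0$. The event $\{C\le u\}$ is a lower rectangle in the rivals' types, so $P$ is non-decreasing in both arguments. The menu earns $\int t(\theta)P(\theta,U(\theta))f(\theta)\,d\theta$.

For $\alpha\in[0,1)$, the set $\{\theta:P(\theta,U(\theta))>\alpha\}$ is empty or is an upper interval of $\Theta$. In the second case let $x$ be its left endpoint, and take $\theta\in\Theta$ with $\theta>p+U(x)$. Since $p+U(x)\ge x$, there is $\theta'\in(x,\theta)$ with $U(\theta')\le\theta-p$. So $P(\theta,\theta-p)\ge P(\theta',U(\theta'))>\alpha$. With \eqref{eq:tail}, we get in both cases
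\[
\int_0^{\tb}t\,\mathbf 1\{P(\theta,U(\theta))>\alpha\}f\,d\theta
\le\int_p^{\tb}p\,\mathbf 1\{P(\theta,\theta-p)>\alpha\}f\,d\theta .
\]
Integrating over $\alpha$ shows that the price $p$ earns at least as much as $M$. Since $\theta-C$ has no atoms, revenue is continuous in the price. A best price therefore exists, and it is a best response.

\emph{(ii) implies (i).} Suppose that (i) fails. Then $R_0$ is strictly convex on some interval. By \eqref{eq:tangent}, there are $0<p<x<z<\tb$ with $\Gamma(p,x,z)<0$. Step 1 of Lemma~\ref{lem:nec} gives $c_0>0$ and a menu $M$ with $V_M(c_0)>\pi(p,c_0)$, in which all types above $z$ choose $(1,p)$.

Choose $y\in[z,\tb)$ with $\bar m(y)<p$, and define the non-increasing outside option
\[
c_1(\theta)=\begin{cases}\tb+1,&\theta<y,\\ y-p,&\theta\ge y.\end{cases}
\]
Against $c_1(\cdot)$, a price $p'$ earns $p'S(\max\{y,y+p'-p\})$. This is strictly increasing on $[0,p]$. Since $\bar m(y)<p$, it is strictly decreasing after $p$ until it reaches zero. So $p$ is the unique best price, and $M$ earns the same amount $pS(y)$. Let $C^\star$ equal $c_0$ with probability $w$ and $c_1(\theta)$ otherwise. As in Step 3 of Lemma~\ref{lem:nec}, for small $w>0$ the menu $M$ strictly beats every price against $C^\star$.

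It remains to smooth the distribution. Take smooth non-increasing functions $c^N:\Theta\to[0,\tb+1]$ that converge to $c_1$ at every $\theta\ne y$. Conditional on $\theta$, draw one rival's valuation from a mixture of two normal laws, each truncated to $[0,\tb+3]$. Their weights are $w$ and $1-w$. Before truncation, their means are $1+c_0$ and $1+c^N(\theta)$, and their variance is $1/N$. This rival posts the price $1$. Every other rival $j$ has an independent uniform valuation and posts $\tb_j$.

The joint density is positive and continuously differentiable. Normal laws with a common variance, truncated to a common interval, are ordered by likelihood ratio according to their means. So the joint density is negatively dependent for firm $i$.

As $N\to\infty$, the conditional law of $C$ converges to that of $C^\star$ at every $\theta\ne y$. Ties between $U(\theta)$ and $C^\star$ have probability zero, so the revenue of $M$ converges. Since $\theta-C^\star$ has no atoms, the distribution functions of $\theta-C$ converge uniformly, and so do the revenues of posted prices. For large $N$ the menu $M$ beats every price, and (ii) fails. \qed

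\end{document}
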